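# Reinforcement Learning from Human Feedback in Kernel MDPs: Near-Optimal Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning from human feedback (RLHF) when both the utilities and the dynamics are unknown and modelled by a kernel. In each episode, the learner runs two policies and receives one Bradley–Terry–Luce comparison of the two trajectories. We give a polynomial-time algorithm with regret $\tilde O(\sqrt{\Gamma(T)T})$ over $T$ episodes, where $\Gamma(T)$ is the maximum information gain of the kernel. The bound holds for any sequence of initial states fixed in advance and needs no eigenvalue decay assumption. Up to logarithms, this is the optimal rate of conventional Bayesian optimization, which has scalar feedback and no dynamics. The result answers the question of whether order-optimal regret is attainable from trajectory preferences in kernel MDPs. The leading factor is polynomial in the horizon and in the curvature constant $\kappa$, and we show that some power of $\kappa$ is necessary. A main ingredient is a confidence interval for the kernel logistic model that needs no burn-in, no repeated queries, and no information gain factor.

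## 1 Introduction

People often find it easier to choose between two outcomes than to score either one. When the outcomes are single actions, such as prompts, learning from these choices is Bayesian Optimization from Human Feedback (BOHF). Kayal et al. (2025) proposed a multi-round algorithm for BOHF, MR-LPF, with a regret bound of $\tilde O(\sqrt{\Gamma(T)T})$. They concluded that comparisons have the same order of sample complexity as scalar evaluations.

In a dialogue or a control task, the outcomes being compared are whole trajectories of a Markov decision process (MDP). Pavlovic, Vakili and Zhao (2026) obtained sublinear regret for kernel MDPs with such feedback and left order-optimality open. They observed that the partitioning methods used with scalar feedback are incompatible with trajectory-level feedback.

The optimal rate in BOHF comes from confidence intervals for observation points chosen independently of the noise. Intervals for adaptively chosen points are wider by $\sqrt{\Gamma(T)}$, which can make the regret bound vacuous. Three obstacles prevent the direct use of the narrow intervals in RLHF.

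1. The learner must reach its observation points by planning with estimated dynamics.
2. A label concerns two whole trajectories and does not identify the utility of any one step.
3. The same pair of trajectories may never occur twice, so the nonlinear link cannot be inverted by repeating a query.

We overcome all three and prove a regret bound of $\tilde O(\sqrt{\Gamma(T)T})$ (Theorem 4.1). For the first obstacle, we show that a power mean of the uncertainties contracts geometrically. Only $\mathrm{poly}(H)\,\mathrm{polylog}(T)$ blocks of data are then needed for horizon $H$, and no block is collected using its own estimates. For the second, we estimate advantages over a reference policy and attach error bars to individual state–action pairs. For the third, we turn single labels into numerical scores whose errors are small in every fixed direction (Theorem 4.5).

We call the algorithm Interleaved-Round Learning from Preference-based Feedback (IR-LPF). Its rounds run side by side, and each episode is assigned to one of them at random. This allows arbitrary initial states.

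### 1.1 Related Work

The closest works are Kayal et al. (2025) and Pavlovic et al. (2026). Table 1 compares the dependence on $T$.

**Table 1.** Regret bounds with kernel models.

| | Dynamics | Feedback | Regret bound |
|---|---|---|---|
| Pásztor et al. (2024) | none | preferences | $\tilde O(\Gamma(T)\sqrt T)$ |
| Kayal et al. (2025) | none | preferences | $\tilde O(\sqrt{\Gamma(T)T})$ |
| Pavlovic et al. (2026) | unknown | trajectory preferences | sublinear |
| **This work** | unknown | trajectory preferences | $\tilde O(\sqrt{\Gamma(T)T})$ |

#### 1.1.1 Conventional BO and Kernel-Based RL

Valko et al. (2013), following Auer (2002), obtain the rate $\tilde O(\sqrt{\Gamma(T)T})$ in Bayesian optimization (BO) by separating data into layers. Li and Scarlett (2022) obtain it with rounds of elimination, and our round probabilities follow their schedule. Lower bounds are due to Scarlett et al. (2017) and Ma and Scarlett (2026).

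For kernel MDPs with numerical rewards, Yang et al. (2020) pay at least an extra $\sqrt{\Gamma(T)}$. Vakili (2024) posed the optimal rate as an open problem, and Hu and Simchi-Levi (2026) characterize it for Sobolev models.

#### 1.1.2 Dueling and Logistic Bandits

Jun et al. (2021) give narrow fixed-design intervals for logistic regression in dimension $d$. Their burn-in needs at least order $d^2$ samples, which is unaffordable when the effective dimension exceeds $\sqrt T$.

Kayal et al. (2025) state an interval without burn-in for the regularized likelihood estimator. Their proof applies a sub-Gaussian bound to a sum whose coefficients depend on the labels through the fitted parameter, so we do not rely on it. Chayti et al. (2026) estimate utility gaps without bias by comparing the same pair repeatedly.

Our estimator draws on three known ideas: lifting a nonlinear function to a larger kernel (Shalev-Shwartz et al., 2011), estimating ratios by least squares (Kanamori et al., 2009), and removing bias with products of independent estimates (as in Robins et al., 2008).

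#### 1.1.3 Reinforcement Learning from Human Feedback

Regret with trajectory preferences is studied by Novoseller et al. (2020), Chen et al. (2022), Saha et al. (2023), and Wu and Sun (2024). Their bounds for linear models grow at least linearly with the dimension, whereas the kernel rate requires its square root.

Our planner uses action elimination (Even-Dar et al., 2006), reward shaping (Ng et al., 1999), successor features (Barreto et al., 2017), and monotone updates (Azar et al., 2017). The contraction argument is in the spirit of parallel algorithms for positive linear programs (Luby and Nisan, 1993).

## 2 Preliminaries and Problem Formulation

### 2.1 RLHF Framework

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, and horizon $H$. Let $\mathcal Z=\mathcal S\times\mathcal A$. The transition kernels $P_1,\dots,P_{H-1}$ and the utilities $f_1,\dots,f_H:\mathcal Z\to\mathbb R$ are unknown. We write $P_hF(z)=\mathbb E_{s'\sim P_h(\cdot|z)}F(s')$ and set $P_H=0$.

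A trajectory $\tau=(z_1,\dots,z_H)$ has utility $f(\tau)=\sum_hf_h(z_h)$. The value functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ are defined from the $f_h$ in the usual way.

The initial states $s^1,\dots,s^T$ form an arbitrary sequence, fixed before the interaction and revealed one at a time. Independent random initial states are covered by conditioning on them. In episode $t$, the learner chooses policies $\pi_t,\pi_t'$ and runs them independently from $s^t$. It observes the trajectories $\tau_t,\tau_t'$ and one label
$$y_t\sim\mathrm{Bernoulli}\big(\mu(f(\tau_t)-f(\tau'_t))\big),\qquad \mu(u)=(1+e^{-u})^{-1}.$$
The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(V_1^\star(s^t)-\tfrac12V_1^{\pi_t}(s^t)-\tfrac12V_1^{\pi'_t}(s^t)\Big).$$
With one state and $H=1$, this is BOHF with regret measured in utility.

### 2.2 Preliminaries and Assumptions

Let $k$ be a known measurable kernel on $\mathcal Z$ with $k(z,z)\le1$. It has a separable reproducing kernel Hilbert space $\mathcal H_k$ and feature map $\phi$.

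**Assumption 2.1.** For known $B,B_P\ge1$:

- $H\sum_h\|f_h\|_{\mathcal H_k}^2\le B^2$;
- $\|P_hV\|_{\mathcal H_k}\le B_P$ for every $h$ and every measurable $V:\mathcal S\to[-1,1]$.

The second condition holds, for example, when transitions have densities with respect to a finite measure and these densities have bounded $\mathcal H_k$ norm as functions of $z$ (Vakili, 2024).

The first condition is the BOHF norm assumption applied to trajectories. Let $\phi_h(z)\in\mathcal H_k^H$ have $\phi(z)/\sqrt H$ in block $h$ and zero elsewhere. Put $\Phi(\tau)=\sum_h\phi_h(z_h)$ and $\theta=\sqrt H(f_1,\dots,f_H)$. Then
$$f(\tau)=\langle\theta,\Phi(\tau)\rangle,\qquad\|\theta\|\le B,\qquad\|\Phi(\tau)\|\le1,$$
and all value functions lie in $[-B,B]$. Define
$$\kappa=\frac1{\dot\mu(2B)}=2+e^{2B}+e^{-2B},\qquad \Gamma(T)=1\vee\sup_{z_1,\dots,z_T}\tfrac12\log\det\big(I+[k(z_i,z_j)]_{i,j}\big).$$
Thus $\kappa$ is determined by the norm bound, and $\kappa>9$.

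Let $T\ge4$. Let $\mathcal N$ be the size of a $T^{-2}$-net of $\mathcal Z$ in the distance $\|\phi(z)-\phi(z')\|$. For finite $\mathcal Z$, we have $\mathcal N\le|\mathcal Z|$. For a Hölder continuous kernel on a bounded subset of $\mathbb R^d$, we have $\log\mathcal N=O(d\log T)$. This includes the Matérn and squared exponential (SE) kernels.

For a confidence level $\delta\in(0,1)$ and a large absolute constant $c_0$, set
$$L=\big\lceil c_0\log(TH|\mathcal A|\mathcal N\kappa/\delta)\big\rceil .$$
The symbol $\lesssim$ hides absolute constants. The notation $\tilde O$ hides powers of $L$ and treats $H,B,B_P$ as fixed.

### 2.3 Prediction and Uncertainty Estimation

**Transitions.** Given step-$h$ transitions $(z_i,s_i')$, let $\Lambda_h=I+\sum_i\phi(z_i)\phi(z_i)^\top$. For a real-valued or Hilbert-valued function $F$, define
$$\hat P_hF(z)=\sum_i\big(\phi(z)^\top\Lambda_h^{-1}\phi(z_i)\big)F(s'_i),\qquad \sigma_h(z)=\|\phi(z)\|_{\Lambda_h^{-1}}+\frac1T. \tag{1}$$
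Set $\hat P_H=0$ and $\sigma_H=1/T$.

**Preferences.** Given $m\le T$ comparisons $(\tau_i,\tau_i',y_i)$, let
$$x_i=\tfrac12\big(\Phi(\tau_i)-\Phi(\tau'_i)\big),\qquad g_i=2\langle\theta,x_i\rangle,\qquad \bar y_i=\mu(g_i).$$
The rescaled odds $u_i=e^{g_i-2B}$ lie in $[\kappa^{-2},1]$ and solve the linear equation
$$u=\bar y\circ(e^{-2B}+u), \tag{2}$$
where $\circ$ is the coordinatewise product. We solve (2) by repeated regression on fresh labels, and then take the logarithm through its power series.

Set $n=\lceil2\kappa L\rceil$, $J=\lceil\kappa^2L\rceil$ and $\lambda=9\kappa^5L$. Let $\mathbb K_{ii'}=\exp(2B(\langle x_i,x_{i'}\rangle-1))$. Assign each index independently and uniformly to one of $G=Jn+1$ groups. The scores on each group $\mathcal I$ are computed as follows.

1. Arrange the other groups, by a fixed rule, into $J$ disjoint chains of length $n$.
2. For a chain $\mathcal I_1,\dots,\mathcal I_n$, put $\mathcal I_{n+1}=\mathcal I$ and $\hat u_1=0\in\mathbb R^{\mathcal I_1}$. For $l=1,\dots,n$, compute
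$$\hat u_{l+1}=\mathrm{clip}_{[0,2]}\Big(S_l\big[y\circ(e^{-2B}+\hat u_l)\big]\Big),\qquad S_l=\mathbb K_{\mathcal I_{l+1},\mathcal I_l}(\mathbb K_{\mathcal I_l,\mathcal I_l}+\lambda I)^{-1}. \tag{3}$$
3. Let $\hat u^{(j)}\in\mathbb R^{\mathcal I}$ be the last vector of chain $j$. For $i\in\mathcal I$, set
$$\hat g_i=2B-\sum_{j=1}^J\frac1j\prod_{j'\le j}\big(1-\hat u_i^{(j')}\big). \tag{4}$$

Finally, apply ridge regression to the scores:
$$\Lambda_0=I+\sum_ix_ix_i^\top,\qquad\hat\theta=\tfrac12\Lambda_0^{-1}\sum_i\hat g_ix_i. \tag{5}$$

## 3 Algorithm Description

IR-LPF has $R=\lceil\log_2\log_2T\rceil$ rounds, with probabilities $q_r\propto T^{-2^{-r}}$. Each round has $K=2H^2L^2$ stages. We call a pair $(r,j)$ of a round and a stage a *block*.

Each block owns $H$ datasets, called *folds*. Fold $0$ stores comparisons, and fold $h\in\{1,\dots,H-1\}$ stores step-$h$ transitions. The remaining parameters are
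$$p=HL,\qquad\beta_P=B_P+3\sqrt L,\qquad\beta=c_1\kappa^7L^{5/2},$$
where $c_1$ is a large absolute constant.

Before each episode, all quantities below are recomputed from the current data. We describe one round $r$ and mostly omit its index. Functions with step index $H+1$ are zero.

**Active actions.** The round receives nonempty sets $\mathcal M_{r,h}(s)\subseteq\mathcal A$, with $\mathcal M_{1,h}(s)=\mathcal A$. The reference policy $\pi^0$ takes the first active action in a fixed order. For a step-$h$ function $F$ on $\mathcal Z$, write $F^0(s)=F(s,\pi_h^0(s))$.

The round maintains estimates $\hat Q_{j,h}$ and radii $C_{j,h}$, starting from $\hat Q_{0,h}=0$ and $C_{0,h}=1$. With $a$ ranging over $\mathcal M_{r,h}(s)$, define
$$\hat V_{j,h}(s)=\max_a\hat Q_{j,h}(s,a),\qquad W_{j,h}(s)=\Big(\frac1{|\mathcal M_{r,h}(s)|}\sum_aC_{j,h}(s,a)^p\Big)^{1/p}.$$
The exploration policy of stage $j$ is
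$$\pi^j_h(a|s)\propto C_{j-1,h}(s,a)^{p-1},\qquad a\in\mathcal M_{r,h}(s). \tag{6}$$

**Estimates of stage $j$.** Compute (1) and (5) from the folds of block $(r,j)$ only. Then, for $h=H,\dots,1$, set
$$\begin{aligned}
\hat\Psi_h&=\mathrm{Proj}\big(\phi_h+\hat P_h\hat\Psi^0_{h+1}\big),\\
U_h&=\mathrm{clip}_{[0,2]}\big(\hat P_hU^0_{h+1}+3\beta_P\sigma_h\big),\\
\hat f_h&=\langle\hat\theta,\hat\Psi_h-\hat\Psi_h^0\rangle,\\
b_{j,h}&=\beta\big(\|\hat\Psi_h-\hat\Psi^0_h\|_{\Lambda_0^{-1}}+U_h+U_h^0+\beta_P\sigma_h\big),
\end{aligned} \tag{7}$$
where Proj projects onto the unit ball. Here $\hat\Psi_h$ estimates the expected remaining features under $\pi^0$, with error bar $U_h$. The function $\hat f_h$ estimates the advantage over $\pi^0$, with error bar $b_{j,h}$.

In the same backward pass, update
$$C_{j,h}=\min\big\{C_{j-1,h},\ 2b_{j,h}+(\hat P_hW_{j,h+1})_+\big\}. \tag{8}$$
Where the radius strictly decreases, set
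$$\hat Q_{j,h}=\mathrm{clip}_{[-2B,2B]}(\hat f_h+\hat P_h\hat V_{j,h+1}).$$
Elsewhere, keep $\hat Q_{j,h}=\hat Q_{j-1,h}$.

**Elimination.** The next round receives
$$\mathcal M_{r+1,h}(s)=\Big\{a\in\mathcal M_{r,h}(s):(\hat Q_{K,h}+6BC_{K,h})(s,a)\ge\max_{a'\in\mathcal M_{r,h}(s)}(\hat Q_{K,h}-6BC_{K,h})(s,a')\Big\}. \tag{9}$$

> **Algorithm 1: IR-LPF**
>
> For $t=1,\dots,T$:
> 1. Recompute all blocks from the current data, in lexicographic order of $(r,j)$.
> 2. Draw $r\sim q$. Independently and uniformly, draw a stage $j\in\{1,\dots,K\}$, a fold $h\in\{0,\dots,H-1\}$, and a switching time $\ell\in\{0,\dots,H\}$.
> 3. Use the policies of round $r$. Let $\pi_t$ follow $\pi^j$ for $\ell$ steps and $\pi^0$ afterwards. Let $\pi'_t=\pi^0$.
> 4. Observe $(\tau_t,\tau'_t,y_t)$. If $h=0$, store this triple in fold $0$ of block $(r,j)$. Otherwise, store the step-$h$ transition of $\tau_t$ in fold $h$ of that block.

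The policies of a block depend only on earlier blocks, and the assignment of episodes depends on no data.

All functions need to be evaluated only at visited states, and every Hilbert-space vector is a finite combination of features. The algorithm therefore uses $\mathrm{poly}(T,H,|\mathcal A|,\kappa,L)$ arithmetic operations and kernel evaluations.

## 4 Analysis of IR-LPF

**Theorem 4.1 (Regret bound for IR-LPF).** Under Assumption 2.1, for every fixed sequence of initial states, with probability at least $1-\delta$,
$$\mathcal R(T)\lesssim B_P\,\kappa^7H^{13/2}L^8\sqrt{\Gamma(T)\,T}.$$

**Remark 4.2.** On $[0,1]^d$, $\Gamma(T)$ is polylogarithmic for the SE kernel and $\tilde O(T^{d/(2\nu+d)})$ for the Matérn kernel of smoothness $\nu>1/2$ (Vakili et al., 2021). The regret is then $\tilde O(\sqrt T)$ and $\tilde O(T^{(\nu+d)/(2\nu+d)})$, respectively.

These rates also hold for continuous actions. Since $\|Q_h^\star\|_{\mathcal H_k}\le2BB_P$, restricting to an action grid of mesh $1/T$ in the kernel distance costs at most $2HBB_P$ in total. For Hölder kernels, the logarithm of the grid size is $O(d\log T)$.

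**Proposition 4.3 (Lower bounds).**

(a) Take one state and $H=1$. Suppose a preference-based algorithm has expected regret at most $\bar{\mathcal R}$ over $T$ episodes for all $\|f\|_{\mathcal H_k}\le B$. Then, for some $n_0=O(\log(BT))$, a BO algorithm with standard Gaussian noise has expected regret at most $2n_0(\bar{\mathcal R}+1)$ over $2n_0T$ evaluations on the same class.

(b) For every $B\ge2$, there is a setting with $H=2$, four states, two actions and $B_P=\sqrt5$ in which every algorithm has worst-case expected regret at least $\frac1{16}\min\{T,e^{B/4}\sqrt T\}$.

By (a), lower bounds for conventional BO transfer with a logarithmic loss. These include $\Omega(T^{(\nu+d)/(2\nu+d)})$ for Matérn kernels (Scarlett et al., 2017). They also include $\Omega(\sqrt{T\Gamma(T)/\log T})$ for non-constant continuous kernels on compact domains (Ma and Scarlett, 2026). The rate in Theorem 4.1 is therefore optimal up to powers of $L$.

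By (b), a factor of order $\kappa^{1/8}$ remains for all large $T$. A $\kappa$-free leading term, as in BOHF, is impossible with random dynamics.

### 4.1 Sample Complexity and Simple Regret

**Corollary 4.4.** Suppose the initial state is always $s$. Let $\hat\pi$ be the uniform mixture of the $2T$ policies played. With probability at least $1-\delta$,
$$V_1^\star(s)-V_1^{\hat\pi}(s)=\tilde O\big(\sqrt{\Gamma(T)/T}\big).$$
An $\epsilon$-optimal policy is therefore found with $\tilde O(\epsilon^{-2})$ comparisons for the SE kernel and $\tilde O(\epsilon^{-2-d/\nu})$ comparisons for the Matérn kernel.

This follows because the left side equals $\mathcal R(T)/T$.

### 4.2 Confidence Intervals and Proofs

**Theorem 4.5 (Confidence bounds).** Fix any $m\le T$ pairs of trajectories, each with one independent label. For every fixed $\alpha\in\mathbb R^m$ and $v\in\mathcal H_k^H$, with probability $1-O(T\kappa^5L^3e^{-L})$,
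$$|\langle\alpha,\hat g-g\rangle|\lesssim\kappa^7L^{5/2}\|\alpha\|_2,\qquad|\langle v,\hat\theta-\theta\rangle|\lesssim\kappa^7L^{5/2}\|v\|_{\Lambda_0^{-1}}.$$
Moreover, $\|\hat\theta\|\lesssim L\sqrt T$ always holds.

The first inequality is the bound one would have if each gap $g_i$ were observed directly with independent sub-Gaussian noise. It places no condition on the design.

Appendix A proves Theorem 4.1, Appendix B proves Theorem 4.5, and Appendix C proves Proposition 4.3.

## 5 Conclusion

In kernel MDPs, one comparison per episode suffices for the regret rate of conventional BO. The result is theoretical, and its constants are large. The exponents of $\kappa$, $H$ and $L$ have not been optimized, and our upper and lower bounds do not match in $\kappa$. Initial states chosen in response to the learner's past behaviour are not covered.

## Appendix A. Proof of the Regret Bound

### A.1 High probability events

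**Lemma A.1.** With probability at least $1-\delta/2$, the following hold for all episodes, blocks, steps $h$, and $z,z'\in\mathcal Z$:
$$\|(\hat P_h-P_h)F(z)\|\le\beta_P\sigma_h(z)\quad\text{for }F\in\Big\{\hat\Psi^0_{h+1},\ \tfrac12U^0_{h+1},\ \tfrac1{2B}\hat V_{j,h+1},\ W_{j,h+1}\Big\}, \tag{10}$$
$$|\langle\hat\theta-\theta,\hat\Psi_h(z)-\hat\Psi_h(z')\rangle|\le\beta\Big(\|\hat\Psi_h(z)-\hat\Psi_h(z')\|_{\Lambda_0^{-1}}+\frac1T\Big). \tag{11}$$

*Proof.* **Independence.** Generate each episode's trajectories and label from its own independent random seed. Generate each random grouping in Section 2.3 from its own seed as well.

Fix a block. Condition on all draws in line 2 of Algorithm 1, and on all seeds belonging to earlier blocks, over the entire horizon. The initial states are fixed. By induction over blocks, this conditioning determines the data and estimates of every earlier block at every time. It therefore determines the policies of the fixed block at every time. The episodes of that block, and hence its folds, are conditionally independent. Now fix an episode $t$.

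**Proof of (10).** The case $h=H$ is trivial. For $h<H$, each listed $F$ has norm at most one pointwise. Within the block, $F$ depends only on fold $0$ and on folds with index above $h$. Condition on these folds and on the inputs $z_i$ of fold $h$. Then $F$ is fixed, and the $s_i'\sim P_h(\cdot|z_i)$ are independent.

Applying Assumption 2.1 to $\langle w,F\rangle$ for unit vectors $w$ gives $P_hF(z)=A_F\phi(z)$, for a linear operator with $\|A_F\|\le B_P$. Let $\alpha_i=\phi(z)^\top\Lambda_h^{-1}\phi(z_i)$. Then $\|\alpha\|_2\le\|\phi(z)\|_{\Lambda_h^{-1}}$, and
$$(\hat P_h-P_h)F(z)=\sum_i\alpha_i\big(F(s_i')-P_hF(z_i)\big)-A_F\Lambda_h^{-1}\phi(z).$$
Independent centred Hilbert-valued variables with $\|X_i\|\le a_i$ satisfy
$$\mathbb P\Big(\Big\|\sum_i X_i\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_i a_i^2}\Big)$$
(Pinelis, 1994). So the error at a fixed $z$ is at most $\beta_P\|\phi(z)\|_{\Lambda_h^{-1}}$, except with probability $2e^{-L}$.

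Apply this at each net point. The error is linear in $\phi(z)$, with operator norm at most $\sqrt T+B_P$. Passing to an arbitrary $z$ adds at most $(\beta_P+\sqrt T+B_P)T^{-2}\le\beta_P/T$.

**Proof of (11).** The function $\hat\Psi_h$ does not depend on fold $0$. Condition on it and on the trajectories in fold $0$. Apply Theorem 4.5 to $v=\hat\Psi_h(z)-\hat\Psi_h(z')$ for all pairs of net points.

The function $\hat\Psi_h$ is $(1+\sqrt T)$-Lipschitz in $\phi(z)$. Passing to arbitrary $z,z'$ therefore changes $v$ by at most $3T^{-3/2}$. Since $\|\hat\theta-\theta\|\lesssim L\sqrt T$, inequality (11) follows when $c_1$ is large enough.

The total failure probability is at most $e^{-L}$ times a fixed polynomial in $T,H,\mathcal N,\kappa,L$. This is at most $\delta/2$ when $c_0$ is large enough. ∎

Call this event $\mathcal E$. In Sections A.2–A.4, we assume $\mathcal E$ and fix an episode and a round.

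### A.2 Optimal actions are not removed

Define $\Psi_h=\phi_h+P_h\Psi_{h+1}^0$. Then $\|\Psi_h\|\le1$ and $Q_h^{\pi^0}=\langle\theta,\Psi_h\rangle$. The advantage over $\pi^0$ is
$$\tilde f_h=Q_h^{\pi^0}-V_h^{\pi^0}=\langle\theta,\Psi_h-\Psi^0_h\rangle .$$
By (10), in each stage,
$$\min\{2,\ \beta_P\sigma_h+P_hU^0_{h+1}\}\le U_h\le5\beta_P\sigma_h+P_hU^0_{h+1}. \tag{12}$$
Projection is nonexpansive, so backward induction with (10) and the left inequality gives $\|\hat\Psi_h-\Psi_h\|\le U_h$. Combining this with (10), (11) and $\beta\ge2B$ yields
$$|\hat f_h-\tilde f_h|\le b_{j,h},\qquad|(\hat P_h-P_h)\hat V_{j,h+1}|\le b_{j,h},\qquad|(\hat P_h-P_h)W_{j,h+1}|\le b_{j,h}. \tag{13}$$
The second entry of the minimum in (8) therefore satisfies
$$b_{j,h}+P_hW_{j,h+1}\le2b_{j,h}+(\hat P_hW_{j,h+1})_+\le3b_{j,h}+P_hW_{j,h+1}. \tag{14}$$
We also have
$$P_hW_{j,h+1}\le C_{j,h}. \tag{15}$$
This holds for $j=0$ because $W\le1$. For $j\ge1$, the radii are nonincreasing in $j$, so induction gives $P_hW_{j,h+1}\le P_hW_{j-1,h+1}\le C_{j-1,h}$. Together with (14), this proves (15).

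**Lemma A.2.** Suppose every $\mathcal M_{r,h}(s)$ contains all optimal actions. Then so does every $\mathcal M_{r+1,h}(s)$. Moreover, every policy $\pi$ supported on $\mathcal M_{r+1}$ satisfies
$$V_1^\star(s)-V_1^\pi(s)\le66BH\,W_{K,1}(s)\qquad\text{for all }s.$$

*Proof.* Let $\tilde Q_h=Q_h^\star-V_h^{\pi^0}$ and $\tilde V_h=V_h^\star-V_h^{\pi^0}$. Then $|\tilde Q_h|\le2B$ and $\tilde Q_h=\tilde f_h+P_h\tilde V_{h+1}$. By hypothesis, $\tilde V_h$ is the maximum of $\tilde Q_h$ over active actions. Since $p\ge H\log|\mathcal A|$,
$$\max_{a\in\mathcal M_{r,h}(s)}C_{j,h}(s,a)\le e^{1/H}W_{j,h}(s). \tag{16}$$

We claim that
$$|\hat Q_{j,h}-\tilde Q_h|\le2Be^{(H-h)/H}C_{j,h}.$$
Use induction on $j$ and backward induction on $h$. The claim holds for $j=0$ and persists where no update occurs. Where an update occurs, (13) and (16) bound the error by
$$2b_{j,h}+P_h|\hat V_{j,h+1}-\tilde V_{h+1}|\le2Be^{(H-h)/H}(b_{j,h}+P_hW_{j,h+1}).$$
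The claim now follows from (14).

Thus $|\hat Q_{K,h}-\tilde Q_h|\le6BC_{K,h}$, and (9) retains every optimal action. Let $\bar C_h(s)$ denote the left side of (16) for $j=K$. Every retained action satisfies
$$V_h^\star(s)-Q_h^\star(s,a)\le24B\bar C_h(s).$$
Along a trajectory of $\pi$, (15) and (16) give $\mathbb E\bar C_{h+1}(s_{h+1})\le e^{1/H}\mathbb E\bar C_h(s_h)$. Hence $\mathbb E\bar C_h(s_h)\le eW_{K,1}(s)$ for all $h$. The lemma follows from the identity
$$V_1^\star(s)-V_1^\pi(s)=\mathbb E_\pi\sum_h\big(V_h^\star(s_h)-Q_h^\star(z_h)\big).\qquad∎$$

By induction on $r$, the hypothesis of Lemma A.2 holds in every round.

### A.3 The uncertainty contracts

Let $Y_{j,h}(s)=\mathbb E_{\pi^j}\big[\sum_{h'\ge h}b_{j,h'}(z_{h'})\mid s_h=s\big]$, and let $\gamma=1/(2pH)$.

**Lemma A.3.** For every stage $j$ and state $s$,
$$W_{j,1}(s)\le(1-\gamma)W_{j-1,1}(s)+6Y_{j,1}(s).$$
Consequently, $W_{K,1}\le1/T+6\sum_{j=1}^K(1-\gamma)^{K-j}Y_{j,1}$.

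*Proof.* Let $\eta=(1-\gamma)^{-p}$, so that $\eta^H\le2$. Let $M(w)=(N^{-1}\sum_{a=1}^Nw_a^p)^{1/p}$. We first show that, for vectors $w>0$ and $x\ge0$,
$$0\le w'\le\min\{w,(1-\gamma)w+x\}\quad\Longrightarrow\quad M(w')\le(1-\gamma)M(w)+\eta\,\frac{\sum_aw_a^{p-1}x_a}{\sum_aw_a^{p-1}}. \tag{17}$$
Put $v=\min\{w,(1-\gamma)w+x\}$, so that $(1-\gamma)w\le v\le w$. Monotonicity, convexity and homogeneity of $M$ give
$$M(w')\le M(v)\le(1-\gamma)M(w)+\langle\nabla M(v),x\rangle.$$
Furthermore,
$$\partial_aM(v)=\frac1N\Big(\frac{v_a}{M(v)}\Big)^{p-1}\le\frac\eta N\Big(\frac{w_a}{M(w)}\Big)^{p-1}\le\frac{\eta\,w_a^{p-1}}{\sum_{a'}w_{a'}^{p-1}}.$$
The last step is the power mean inequality. This proves (17).

We now prove, by backward induction on $h$, that
$$W_{j,h}\le(1-\gamma)W_{j-1,h}+3\eta^{H-h+1}Y_{j,h}.$$
It is trivial at $h=H+1$. By (14), the induction hypothesis, and (15) for stage $j-1$,
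$$C_{j,h}\le3b_{j,h}+P_hW_{j,h+1}\le(1-\gamma)C_{j-1,h}+3\eta^{H-h}\big(b_{j,h}+P_hY_{j,h+1}\big).$$
Also $C_{j,h}\le C_{j-1,h}$. Apply (17) over the active actions at $s$, with $w=C_{j-1,h}(s,\cdot)$. The weights in (17) are exactly the policy (6), which completes the induction.

The final statement uses $W_{0,1}=1$ and $(1-\gamma)^K\le e^{-L}\le1/T$. ∎

### A.4 From error bars to observed widths

For the current block, define the total width of an episode by
$$\Omega(\tau,\tau')=\tfrac12\|\Phi(\tau)-\Phi(\tau')\|_{\Lambda_0^{-1}}+\sum_{h=1}^H\sigma_h(z_h),$$
where the $z_h$ belong to $\tau$. Let $\mathbb E_\ell$ denote expectation over the block's two trajectories from $s^t$, with switching time $\ell$. Put $\bar\Omega_t=\frac1{H+1}\sum_{\ell=0}^H\mathbb E_\ell\Omega$.

**Lemma A.4.** $Y_{j,1}(s^t)\le44H\beta\beta_P\,\bar\Omega_t$.

*Proof.* Unrolling the right inequality of (12) gives
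$$\mathbb E_{\pi^j}\big[U_h(z_h)+U_h^0(s_h)\big]\le5\beta_P(\mathbb E_h+\mathbb E_{h-1})\sum_{h'}\sigma_{h'}(z_{h'}).$$

Put $\Delta=\sum_{i<h}\phi_i(z_i)-\Psi_1^0(s^t)$. The conditional mean of $\Phi(\tau)-\Phi(\tau')$ is:

- $\Delta+\Psi_h(z_h)$, under switching time $h$ and given $z_1,\dots,z_h$;
- $\Delta+\Psi_h^0(s_h)$, under switching time $h-1$ and given $z_1,\dots,z_{h-1},s_h$.

Both prefixes have the same law as under $\pi^j$. The triangle inequality and Jensen's inequality give
$$\mathbb E_{\pi^j}\|\Psi_h(z_h)-\Psi_h^0(s_h)\|_{\Lambda_0^{-1}}\le(\mathbb E_h+\mathbb E_{h-1})\|\Phi(\tau)-\Phi(\tau')\|_{\Lambda_0^{-1}}.$$
Since $\Lambda_0\succeq I$, replacing $\Psi$ by $\hat\Psi$ increases the norm on the left by at most $U_h+U_h^0$. Substituting in (7),
$$\mathbb E_{\pi^j}b_{j,h}(z_h)\le11\beta\beta_P(\mathbb E_h+\mathbb E_{h-1})\Omega.$$
Summing over $h$ proves the lemma. ∎

### A.5 Total regret

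We use the multiplicative Chernoff bound for adapted variables $X_t\in[0,1]$ with conditional means $\bar X_t$. With probability at least $1-2e^{-L}$,
$$\sum_tX_t\le2\sum_t\bar X_t+2L\qquad\text{and}\qquad\sum_t\bar X_t\le2\sum_tX_t+2L. \tag{18}$$
Conditional means are taken just before line 2 of Algorithm 1. All uses of (18) below hold together with probability at least $1-\delta/2$. Write $\Gamma=\Gamma(T)$.

**Sum of the widths in a block.** Each fold of block $(r,j)$ receives an episode with probability $\varrho=q_r/(KH)$. Call $\|v\|_{\Lambda^{-1}}$ the width of a feature $v$ in a fold, where $\Lambda$ is the fold's current operator.

For features of norm at most one, the squared widths at their insertion times sum to at most $2\log\det(I+\mathrm{Gram})$. For a transition fold, this is at most $4\Gamma$. For fold $0$, the Gram matrix is dominated by a sum of $2H$ Gram matrices of $k$. Subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices then gives the bound $8H\Gamma$.

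Suppose $\varrho T\ge L$. By (18), each fold receives at most $4\varrho T$ episodes. Apply (18) also to the width multiplied by the indicator that the fold is selected. With Cauchy–Schwarz, the expected widths in a transition fold sum over all $T$ episodes to at most
$$\varrho^{-1}\big(2\sqrt{16\varrho T\Gamma}+2L\big)\lesssim\sqrt{L\Gamma T/\varrho}.$$
For fold $0$, the bound is larger by a factor $O(\sqrt H)$. If $\varrho T<L$, the trivial bound $T\le\sqrt{LT/\varrho}$ applies. The terms $1/T$ in the $\sigma_h$ contribute $H$ in total. In both cases,
$$\sum_{t=1}^T\bar\Omega_t\lesssim H\sqrt{L\Gamma T/\varrho}\lesssim H^{5/2}L^{3/2}\sqrt{\Gamma T/q_r}. \tag{19}$$

**Regret in each round.** Let $\epsilon_{r,t}=66BH\,W_{K,1}(s^t)$, computed in round $r$ before episode $t$. Lemmas A.3 and A.4, inequality (19), and $\sum_j(1-\gamma)^{K-j}\le2H^2L$ give
$$\sum_{t=1}^T\epsilon_{r,t}\lesssim B\beta\beta_PH^{13/2}L^{5/2}\sqrt{\Gamma T/q_r}.$$
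By Lemma A.2, the conditional mean of the regret in episode $t$ is at most
$$2Bq_1+\sum_{r=2}^Rq_r\,\epsilon_{r-1,t}.$$

**Sum over rounds.** The normalizing constant $\sum_rT^{-2^{-r}}$ is at least $1/2$. Hence $q_1\le2/\sqrt T$ and $q_r/\sqrt{q_{r-1}}\le\sqrt2$. Applying (18) to the episode regrets divided by $2B$ gives
$$\mathcal R(T)\lesssim BL+B\sqrt T+RB\beta\beta_PH^{13/2}L^{5/2}\sqrt{\Gamma T}.$$
Finally, $R\le L$, $B\le L$, $\beta_P\lesssim B_P\sqrt L$ and $\beta\lesssim\kappa^7L^{5/2}$. This proves Theorem 4.1. ∎

## Appendix B. Proof of Theorem 4.5

**The odds are linear in a lifted feature.** Define
$$\xi_i=e^{-B}\bigoplus_{j\ge0}\sqrt{\frac{(2B)^j}{j!}}\;x_i^{\otimes j},\qquad\omega=e^{-B}\bigoplus_{j\ge0}\frac{(2\theta)^{\otimes j}}{\sqrt{(2B)^jj!}}.$$
Summing the exponential series shows that
$$\langle\xi_i,\xi_{i'}\rangle=\mathbb K_{ii'},\qquad\|\xi_i\|\le1,\qquad\|\omega\|\le1,\qquad u_i=\langle\omega,\xi_i\rangle.$$
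After projecting $\omega$, we may work in the span of the $\xi_i$. Its dimension is at most $m$.

**The groups have similar designs.** Let
$$A_{\mathcal I}=\lambda I+\sum_{i\in\mathcal I}\xi_i\xi_i^\top,\qquad\bar A=\lambda I+G^{-1}\sum_{i=1}^m\xi_i\xi_i^\top.$$
The matrix $\bar A^{-1/2}A_{\mathcal I}\bar A^{-1/2}-I$ is a sum of independent centred symmetric matrices. Each has norm at most $1/\lambda$, and their total variance has norm at most $1/\lambda$. By the matrix Bernstein inequality (Tropp, 2012), the sum has norm above $\varepsilon\le1$ with probability at most $2me^{-\lambda\varepsilon^2/3}$.

Take $\varepsilon=1/(4\kappa)$. Except with probability $2mGe^{-L}$, all pairs of groups satisfy
$$A_{\mathcal I'}\preceq\Big(1+\frac1{2\kappa}\Big)^2A_{\mathcal I}.$$
Condition on such a grouping. Only the labels remain random.

Fix a chain, and let $\Xi_l$ have rows $\xi_i^\top$ for $i\in\mathcal I_l$. Vectors $u,y,\bar y$ are restricted to the group indicated by the context. We have
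$$S_l=\Xi_{l+1}A_{\mathcal I_l}^{-1}\Xi_l^\top,\qquad S_lu-u=-\lambda\,\Xi_{l+1}A_{\mathcal I_l}^{-1}\omega.$$
Also $\|\Xi_{l+1}A_{\mathcal I_l}^{-1/2}\|\le1+\frac1{2\kappa}$ and $\|\Xi_lA_{\mathcal I_l}^{-1/2}\|\le1$. It follows that
$$\|S_l\|\le1+\frac1{2\kappa},\qquad\|S_l^\top e_i\|_2\le\lambda^{-1/2},\qquad\|S_lu-u\|_2\le2\sqrt\lambda, \tag{20}$$
where $e_i$ is any coordinate vector. Since $\bar y_i\le1-1/\kappa$, we have $\|S_l\|\max_i\bar y_i\le\rho$, where $\rho=1-\frac1{2\kappa}$.

By (2), the regression targets in (3) are
$$y\circ(e^{-2B}+\hat u_l)=u+\bar y\circ(\hat u_l-u)+\zeta_l,\qquad\zeta_l=(y-\bar y)\circ(e^{-2B}+\hat u_l).$$
Split the error as $\hat u_l-u=\nu_l+w_l$, where the stochastic term is defined by
$$\nu_1=0,\qquad\nu_{l+1}=S_l(\bar y\circ\nu_l+\zeta_l).$$

**The stochastic term.** Given the labels of $\mathcal I_1,\dots,\mathcal I_{l-1}$, the coordinates of $\zeta_l$ are independent and centred. Each lies in an interval of length at most $3$. For a fixed vector $\alpha$, unrolling the recursion gives
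$$\langle\alpha,\nu_{l+1}\rangle=\sum_{l'\le l}\langle\alpha_{l'},\zeta_{l'}\rangle,\qquad\|\alpha_{l'}\|_2\le\rho^{l-l'}\|S_l^\top\alpha\|_2.$$
The coefficient vectors $\alpha_{l'}$ do not depend on the labels. Their squared norms sum to at most $2\kappa\|S_l^\top\alpha\|_2^2$. By the Azuma–Hoeffding inequality, except with probability $2e^{-L}$,
$$|\langle\alpha,\nu_{l+1}\rangle|\le3\sqrt{\kappa L}\,\|S_l^\top\alpha\|_2. \tag{21}$$
Apply (21) to every coordinate in the chain. By (20) and the choice of $\lambda$, we have $\|\nu_l\|_\infty\le\kappa^{-2}$ for all $l$, except with probability $2me^{-L}$. On this event, every coordinate of $u+\nu_l$ lies in $[0,2]$.

**The bias term.** Before clipping, the vector in (3) equals
$$(u+\nu_{l+1})+(S_lu-u)+S_l(\bar y\circ w_l).$$
Clipping is nonexpansive and leaves $u+\nu_{l+1}$ unchanged. Therefore
$$\|w_{l+1}\|_2\le2\sqrt\lambda+\rho\|w_l\|_2.$$
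Since $\|w_1\|_2\le\sqrt m$ and $\rho^n\le e^{-L}$, we obtain $\|w_{n+1}\|_2\le4\kappa\sqrt\lambda+1$.

Combine this with (21). For each chain $j$ and each fixed $\alpha\in\mathbb R^{\mathcal I}$, except with probability $2(m+1)e^{-L}$,
$$|\langle\alpha,\hat u^{(j)}-u\rangle|\le13\kappa^{7/2}\sqrt L\,\|\alpha\|_2. \tag{22}$$

**From odds to gaps.** We have $g_i=2B-\sum_{j\ge1}(1-u_i)^j/j$. Since $u_i\ge\kappa^{-2}$, the terms with $j>J$ sum to at most $(1-u_i)^J/(Ju_i)\le e^{-L}$. Telescoping each product in (4) gives, on the group $\mathcal I$,
$$\hat g-g=\sum_{j=1}^Jd_j\circ(\hat u^{(j)}-u)+e_{\rm tail},\qquad\|e_{\rm tail}\|_2\le1,$$
where, coordinatewise,
$$d_j=\prod_{j'<j}(1-\hat u^{(j')})\sum_{j''=j}^J\frac{(1-u)^{j''-j}}{j''}.$$
Clipping ensures $|1-\hat u_i^{(j')}|\le1$, so $\|d_j\|_\infty\le\kappa^2/j$.

The vector $d_j$ depends only on earlier chains, which are independent of chain $j$. We may therefore apply (22) conditionally to $\alpha\circ d_j$. Summing over $j$ gives
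$$|\langle\alpha,\hat g-g\rangle|\lesssim\kappa^{11/2}L^{3/2}\|\alpha\|_2\qquad\text{for }\alpha\text{ supported on }\mathcal I.$$

For a general $\alpha$, apply this bound to its restriction $\alpha_{\mathcal I}$ to each group. Since $\sum_{\mathcal I}\|\alpha_{\mathcal I}\|_2\le\sqrt G\|\alpha\|_2$ and $G\lesssim\kappa^3L^2$, the first inequality of the theorem follows. The total failure probability is $O(mGJe^{-L})=O(T\kappa^5L^3e^{-L})$.

**The ridge estimate.** Let $\alpha_i=v^\top\Lambda_0^{-1}x_i$. Then $\|\alpha\|_2\le\|v\|_{\Lambda_0^{-1}}$, and
$$\langle v,\hat\theta-\theta\rangle=\tfrac12\langle\alpha,\hat g-g\rangle-v^\top\Lambda_0^{-1}\theta.$$
The last term has absolute value at most $B\|v\|_{\Lambda_0^{-1}}$. This proves the second inequality.

Finally, $|\hat g_i|\le2B+1+\log J\lesssim L$ always holds, so $\|\hat\theta\|\le\|\hat g\|_2\lesssim L\sqrt T$. ∎

## Appendix C. Proof of Proposition 4.3

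**(a)** A standard logistic variable has the law of $2XZ$, where $Z$ is standard normal and $X$ is an independent Kolmogorov variable (Stefanski, 1991). The distribution function of $X$ is
$$\mathbb P(X\le x)=\frac{\sqrt{2\pi}}x\sum_{i\ge1}e^{-(2i-1)^2\pi^2/(8x^2)}.$$

To answer a comparison of $a$ and $a'$, evaluate each action $n_0$ times. The difference of the sample means is $f(a)-f(a')$ plus Gaussian noise of variance $2/n_0$. Draw $X$, add independent Gaussian noise of variance $(4X^2-2/n_0)_+$, and report whether the result is positive.

This answer can be coupled to a true label unless $4X^2<2/n_0$. That event has probability $O(\sqrt{n_0}\,e^{-\pi^2n_0/4})$, which is at most $1/(2BT^2)$ for some $n_0=O(\log(BT))$. Coupling failures then add at most $1$ to the expected regret of the simulated algorithm. The BO regret is $2n_0$ times the simulated regret.

**(b)** Take states $s_0,s_+,s_-,s_\circ$, and start every episode at $s_0$. Action $1$ leads to $s_+$ or $s_-$ with equal probabilities, and action $2$ leads to $s_\circ$. The other states are absorbing.

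Give orthonormal features to the five classes
$$(s_0,1),\quad(s_0,2),\quad(s_+,\cdot),\quad(s_-,\cdot),\quad(s_\circ,\cdot).$$
The transition condition of Assumption 2.1 then holds with $B_P=\sqrt5$.

Let $f_1=0$, $f_2(s_0,\cdot)=0$ and $f_2(s_\pm,\cdot)=\pm(B-1)/2$. Consider the two instances $f_2(s_\circ,\cdot)=\epsilon$ and $f_2(s_\circ,\cdot)=-\epsilon$, where
$$\epsilon=\min\Big\{\frac12,\ \frac{e^{B/4}}{4\sqrt T}\Big\}.$$
Both satisfy Assumption 2.1, because $(B-1)^2+2\epsilon^2\le B^2$.

The label distributions differ only when exactly one trajectory ends at $s_\circ$. In that case, the two logits differ by $2\epsilon$, and every point between them has absolute value at least $B/2-1$. Since $\dot\mu(x)\le e^{-|x|}$, one label contributes at most $2\epsilon^2e^{1-B/2}$ to the Kullback–Leibler divergence. The total divergence is at most $e/8$. By Pinsker's inequality, the total variation distance is at most $1/2$.

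Let $F\in[0,1]$ be the fraction of the $2T$ trajectories that begin with action $2$. The expected regrets in the two instances are $\epsilon T\,\mathbb E_+(1-F)$ and $\epsilon T\,\mathbb E_-F$. They sum to at least $\epsilon T/2$, so one of them is at least $\epsilon T/4$. ∎
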